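# The Temperatures of Negative Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising a measure on subsets to a power $p$ changes its temperature, and can destroy the Strongly Rayleigh (SR) property. We ask which sets of exponents can occur as the set where negative dependence holds, and give a complete answer. The exponents at which a measure is SR form a finite union of closed intervals, as do those at which it is negatively associated, and every nested pair of such sets occurs. In particular, a measure can alternate arbitrarily often, at prescribed temperatures, between being SR and having a positively correlated pair. Fully supported measures are more rigid: those that are SR at every temperature are exactly the hierarchical repulsive pair interactions. We also classify the positive definite Determinantal Point Processes that are SR at every temperature, and show that no non-trivial real one is SR on both sides of $p=1$.

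## 1 Introduction

Strongly Rayleigh measures [3] are a standard model for diverse random subsets. To adjust the preference for diversity, Mariet, Sra and Jegelka [17] introduced Exponentiated SR (ESR) measures, which are proportional to $\mu(S)^p$ with $\mu$ SR. They showed that an ESR measure need not be SR, and that some Determinantal Point Processes (DPPs) stay SR for $p$ near $1$. They left open a better description of the ESR measures that remain SR.

We approach this by fixing the measure and varying the exponent: *what can the set of good exponents look like?* One might expect a single window around $p=1$, so that negative dependence, once lost by heating or cooling, stays lost. We show that there is no such principle, even for pairwise negative correlation. Strong restrictions do appear when every subset has positive probability, and they become stronger for DPPs.

**Summary of contributions.**

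– A characterization of the pairs of sets on which the powers of a measure can be SR and negatively associated (Theorem 1). The construction uses twelve points per prescribed gap.

– Classifications of the fully supported measures that are SR at all high temperatures (Theorem 2) and at all temperatures (Theorem 3).

– A proof that a non-trivial real positive definite DPP cannot stay SR under both heating and cooling (Theorem 4), and a list of the Hermitian positive definite DPPs that stay SR for every $p$ (Theorem 5).

### 1.1 Related work

For the weaker Lorentzian property, the good exponents form an initial interval, since powers $p\le1$ preserve multi-affine Lorentzian polynomials [1, 5]. Baker, Huh, Kummer and Lorscheid [2] use this star-shapedness to determine the topology of spaces of Lorentzian polynomials. Their Betsy Ross example shows that stability can hold at an isolated exponent. For exchangeable measures our question concerns real roots of univariate polynomials, and particular families are studied in [13, 15]. The recent counterexamples to log-submodularity of zonoid volume [9, 20] show that negative correlation can fail for volume sampling at $p=1/2$. We know of no earlier description of the possible sets of exponents.

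The closest precedent for Section 3 is Ruelle's work on the Lee–Yang property [19]. He proves that this property, if it holds at arbitrarily high temperatures, forces a ferromagnetic pair interaction and then holds at all temperatures. He also asks whether real interactions can enter and leave the Lee–Yang class repeatedly. Our reduction to pair interactions parallels his, but for SR measures the high-temperature and all-temperature classes differ. Our converse at high temperature uses the matching polynomials of Heilmann and Lieb [10]. The hierarchical condition in Theorem 3 is familiar from quadratic M-convex functions [11].

## 2 Temperature sets

Let $\mathbb H$ be the open upper half-plane. A polynomial is *stable* if it has no zero with all variables in $\mathbb H$. A probability measure $\mu$ on $2^{[n]}$ is

- *SR* if $P_\mu(z)=\sum_S\mu(S)\prod_{i\in S}z_i$ is stable;
- *negatively associated* (NA) if increasing functions of disjoint sets of coordinates have non-positive covariance;
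- *negatively correlated* (NC) if $\mathrm{Cov}(1_{i\in S},1_{j\in S})\le0$ for all $i\ne j$.

SR implies NA [3], which implies NC. We call $\mu$ *homogeneous* if all sets in its support have the same size. We write $\mu^{(p)}$ for the probability measure proportional to $\mu(S)^p$.

**Definition 1** (Temperature sets). For $\mathcal C\in\{\mathrm{SR},\mathrm{NA},\mathrm{NC}\}$, let
$$T_{\mathcal C}(\mu)=\{p>0:\mu^{(p)}\text{ is }\mathcal C\}.$$
A set $E\subseteq(0,\infty)$ is *admissible* if its complement is a finite union of disjoint open intervals, called its *gaps*.

An admissible set may be unbounded and may have isolated points. Our main result says that admissibility is the only constraint.

**Theorem 1.** *For every $\mu$, the sets $T_{\rm SR}(\mu)\subseteq T_{\rm NA}(\mu)\subseteq T_{\rm NC}(\mu)$ are admissible. Conversely, let $E\subseteq E'$ be admissible sets with $m$ gaps in total. Then some homogeneous measure $\mu$ on $12m$ points satisfies*
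$$T_{\rm SR}(\mu)=E,\qquad T_{\rm NA}(\mu)=T_{\rm NC}(\mu)=E'.$$

If $1\in E$, then $\mu$ is SR and its powers are ESR measures. Taking $E=E'$ realizes $E$ simultaneously for every property that lies between SR and NC.

### 2.1 Two families closed under exponentiation

The construction needs families in which the SR property can be decided exactly. Both of ours have parameters in
$$\mathcal R=\{(t,q):0\le t\le1\le q,\ tq\le1\}.$$
Let $e_k$ denote the $k$-th elementary symmetric polynomial.

**Family I** has variables $u,v,x_1,\dots,x_4,y_1,\dots,y_6$. Put
$$X=(x_1+x_2)(x_3+x_4),\qquad Y=x_1x_2+x_3x_4,\qquad Q=X+tY.$$
Up to normalization, its generating polynomial is $uvA+uB+vC+D$, where
$$\begin{aligned}
A&=e_1(x)e_2(y)+Q\,e_1(y),\\
B&=Q\,e_2(y),\\
C&=(qX+Y)e_2(y)+e_3(x)e_1(y)+e_1(x)e_3(y),\\
D&=e_3(x)e_2(y)+Q\,e_3(y).
\end{aligned}$$
It is modeled on spikes, a known source of positive correlation in matroids [12].

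**Family II** has variables $x_1,\dots,x_6,y_1,\dots,y_6$ and generating polynomial
$$\sum_{j=0}^4w_j\,e_j(x)e_{4-j}(y),\qquad w=(t,1,q,1,t).$$

In both families every non-zero coefficient is $1$, $t$ or $q$. Exponentiation therefore replaces $(t,q)$ by $(t^p,q^p)\in\mathcal R$. Define
$$\theta_{\rm I}(t)=\frac1{30}+\frac{4t}{15}+\frac2{2+t},\qquad \theta_{\rm II}(t)=\frac{16-2t}{15}.$$

**Proposition 1.** *For $(t,q)\in\mathcal R$, Family I is SR if $q\ge\theta_{\rm I}(t)$. Otherwise $u$ and $v$ are strictly positively correlated.*

**Proposition 2.** *For $(t,q)\in\mathcal R$, Family II is always NA. It is SR if and only if $q\ge\theta_{\rm II}(t)$.*

The curve $p\mapsto(t^p,q^p)$ can cross either threshold twice, and the crossings can be placed anywhere.

**Lemma 1.** *Let $\theta\in\{\theta_{\rm I},\theta_{\rm II}\}$ and $0\le a<b\le\infty$. There is $(t,q)\in\mathcal R$ with $\{p>0:q^p<\theta(t^p)\}=(a,b)$.*

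Theorem 1 follows by taking products (Appendix B). As an example, take Family I with $t=1/4$ and $q=1.006$. It is SR at $p=1$, has a positively correlated pair at $p=2,3,4,5$, and is SR again for all $p\ge6$.

### 2.2 Consequence for $r$-closeness

The mixing bounds of [17] depend on finding an SR measure $\sigma$ that is *$r$-close* to the target $\nu$. For measures with the same support, this means $r^{-1}\nu\le\sigma\le r\nu$. The best $r$ can alternate between $1$ and exponentially large values as $p$ grows.

**Corollary 1.** *For every admissible $E$ there is a measure $\mu$ with the following property. For $p\in E$, all the measures $(\mu^{\otimes N})^{(p)}$ are SR. For $p\notin E$ there is $\delta>0$ such that, for every $N$, no SR measure is $r$-close to $(\mu^{\otimes N})^{(p)}$ with $r<e^{\delta N}$.*

## 3 Fully supported measures

We now assume $\mu(S)>0$ for all $S$. We call $\mu$ a *repulsive pair model* if
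$$\mu(S)\propto\prod_{i\in S}\lambda_i\cdot\exp\Big(-\sum_{\{i,j\}\subseteq S}J_{ij}\Big),\qquad\lambda_i>0,\quad J_{ij}\ge0.$$

**Theorem 2** (High temperature). *For fully supported $\mu$, the following are equivalent.*

1. *$T_{\rm SR}(\mu)$ contains arbitrarily small exponents.*
2. *$T_{\rm SR}(\mu)$ contains an interval $(0,\epsilon)$.*
3. *$\mu$ is a repulsive pair model, and the graph $\{ij:J_{ij}>0\}$ is a disjoint union of cliques.*

**Theorem 3** (All temperatures). *For fully supported $\mu$, the following are equivalent.*

1. *$T_{\rm SR}(\mu)$ contains arbitrarily small and arbitrarily large exponents.*
2. *$T_{\rm SR}(\mu)=(0,\infty)$.*
3. *There are $\lambda_i>0$, a family $\mathcal L$ of sets that are pairwise nested or disjoint, and constants $c_U>0$, such that*
$$\mu(S)\propto\prod_{i\in S}\lambda_i\cdot\exp\Big(-\sum_{U\in\mathcal L}c_U\binom{|S\cap U|}2\Big).\tag{3.1}$$

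In modeling terms, (3.1) arranges the items in a hierarchy of categories and charges for each selected pair within a category. These are the only fully supported models whose exponent can be tuned freely without leaving the SR class.

Theorem 3 also shows that Theorem 1 needs measures with zeros. For instance, $(0,1]\cup[2,\infty)$ is not the SR temperature set of any fully supported measure. Both theorems are proved in Appendix C.

## 4 Exponentiated DPPs

Let $L$ be Hermitian positive definite, and let $\mu_L(S)\propto\det L[S]$. Call $L$ *trivial* if, after relabeling, it is block diagonal with blocks of size at most two. Trivial kernels give SR measures for all $p$. Theorem 1 of [17] provides non-trivial kernels that work for $p$ near $1$. We show that such kernels, when positive definite, cannot be real.

**Theorem 4** (Real kernels). *If $L$ is real and non-trivial, then $T_{\rm SR}(\mu_L)\subseteq(0,1]$ or $T_{\rm SR}(\mu_L)\subseteq[1,\infty)$.*

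With complex entries, the neighborhood of $1$ can be enlarged to all of $(0,\infty)$. Rescaling the variables does not affect stability, so we may assume $L_{ii}=1$.

**Theorem 5** (Hermitian kernels). *Let $L$ have unit diagonal. Then $T_{\rm SR}(\mu_L)=(0,\infty)$ if and only if, after relabeling, $L$ is block diagonal with blocks of size at most three, and every $3\times3$ block $K$ satisfies*
$$0<|K_{13}|=|K_{23}|\le|K_{12}|,\qquad\det K=\prod_{i<j}(1-|K_{ij}|^2).$$

Such blocks exist for all $0<h\le g<1$. Take $K_{13}=K_{23}=\sqrt h$ and $K_{12}=\sqrt g\,e^{\mathrm i\Phi(g,h)}$, where
$$\cos\Phi(g,h)=\frac{2g+h(1-g)}{2\sqrt g},\qquad 0<\Phi(g,h)<\frac\pi2.\tag{4.1}$$
This is well defined, since the fraction is at most $\sqrt g\,(3-g)/2<1$. Both theorems are proved in Appendix D.

## 5 Conclusion and extensions

We determined which sets of temperatures can carry the SR property and negative association. We also identified the fully supported measures, and the positive definite DPPs, that are SR at every temperature.

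We do not claim that the measures in Theorem 1 are determinantal, and we have not determined all temperature sets of DPPs or of fully supported measures. In particular, we do not know whether $T_{\rm SR}(\mu)$ is always an interval when $\mu$ is a repulsive pair model.

## A Background

Write $\Delta_{ij}f=\partial_if\,\partial_jf-f\,\partial_i\partial_jf$. For multi-affine $f$, this does not depend on $z_i$ or $z_j$. We use the following known facts.

**(F1)** Products, differentiation, setting a variable to a real constant, and limits of bounded degree preserve stability, provided the result is non-zero [3].

**(F2)** A non-zero real multi-affine $f$ is stable if and only if $\Delta_{ij}f\ge0$ on $\mathbb R^n$ for all $i\neq j$ [4, Theorem 5.6].

**(F3)** Elementary symmetric polynomials are stable. So is any quadratic form with non-negative coefficients and exactly one positive eigenvalue [6]. The homogenization of a stable polynomial with non-negative coefficients is stable [3, Theorem 4.5].

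**(F4)** If $f$ is multi-affine and symmetric in a group of variables, identifying those variables does not change whether $f$ is stable (Grace–Walsh–Szegő; see [3]).

**(F5)** A homogeneous measure is NA if it is NC after conditioning on the values of any set of coordinates [8]. A product measure is SR, NA or NC if and only if each factor is [3, 14].

**(F6)** A non-zero finite sum $\sum c_kx^{\gamma_k}$ with increasing real exponents has at most as many positive zeros as $(c_k)$ has sign changes. If $K$ is a compactly supported step function, not zero almost everywhere, then $\int K(s)e^{ps}ds$ has at most as many real zeros as $K$ has sign changes. Zeros are counted with multiplicity (Descartes–Laguerre [18]).

## B Realizing temperature sets

### B.1 A stability criterion

The next lemma is related to the criterion of Wagner and Wei [21]. Their criterion assumes stability of all single-element minors, whereas this one uses only two.

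**Lemma 2.** *Let $F=uvA+uB+vC+D$ be homogeneous and multi-affine with non-negative coefficients, where $A,B,C,D\in\mathbb R[z_1,\dots,z_m]$. Suppose that*

- *$B$ is stable;*
- *$\operatorname{Im}(D/B)\ge0\ge\operatorname{Im}(A/B)$ on $\mathbb H^m$;*
- *$BC-AD\ge0$ on $\mathbb R^m$.*

*Then $F$ is stable.*

*Proof.* Restrict to a line $z=\alpha+\lambda\beta$, with $\alpha\in\mathbb R^m$ and $\beta\in\mathbb R_{>0}^m$. On this line $B$ keeps its degree $d$ and has only real roots $\lambda_l$. A multi-affine polynomial is squarefree, so these roots are simple for a dense set of $(\alpha,\beta)$. Fix such a pair.

On the line, $BC-AD$ is non-negative and has degree at most $2d$. It therefore equals $G\bar G$, where $G\in\mathbb C[\lambda]$ has degree at most $d$ and the bar conjugates coefficients. Expand in partial fractions:
$$M(\lambda):=\frac1B\begin{pmatrix}D&G\\\bar G&-A\end{pmatrix}=M_0+\lambda M_\infty+\sum_l\frac{M_l}{\lambda_l-\lambda}.$$
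The coefficient matrices are Hermitian, and $M_\infty$ is diagonal. Since $D/B$ and $-A/B$ map $\mathbb H$ into its closure, the diagonal entries of $M_\infty$ and of each residue matrix $M_l$ are non-negative.

Now $\det M=-C/B$ has no double pole, so $\det M_l=0$. Hence $M_l\succeq0$. For $u,v\in\mathbb H$, the matrix $\operatorname{diag}(u,-1/v)+M(\mathrm i)$ thus has positive definite imaginary part and is invertible. Expanding its determinant gives
$$F(u,v,\alpha+\mathrm i\beta)=-vB\cdot\det\big(\operatorname{diag}(u,-1/v)+M(\mathrm i)\big)\ne0.$$
So $F(\cdot,\cdot,z)$ is stable for a dense set of $z\in\mathbb H^m$. It is a non-zero polynomial for every $z\in\mathbb H^m$, because $B(z)\ne0$. By (F1) it is stable for all such $z$. $\square$

### B.2 Proof of Proposition 1

We first check the first two hypotheses of Lemma 2. Put $s_1=x_1+x_2$ and $s_2=x_3+x_4$. Then
$$2\big(ve_1(x)+Q\big)=(v+e_1(x))^2-v^2-t\sum_ix_i^2-(1-t)(s_1^2+s_2^2),$$
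so $ve_1(x)+Q$ is stable by (F3). Hence $Q$ is stable, and $\operatorname{Im}(e_1(x)/Q)\le0$ on $\mathbb H^4$. Substituting $x_i\mapsto-1/x_i$ gives $\operatorname{Im}(e_3(x)/Q)\ge0$.

Stability of $e_2(v,y)$ and $e_3(u,y)$ gives the corresponding signs for $e_1(y)/e_2(y)$ and $e_3(y)/e_2(y)$. Both hypotheses follow, since
$$\frac AB=\frac{e_1(x)}Q+\frac{e_1(y)}{e_2(y)},\qquad\frac DB=\frac{e_3(x)}Q+\frac{e_3(y)}{e_2(y)}.$$

Next, direct expansion gives
$$BC-AD=\big[Q(qX+Y)-e_1(x)e_3(x)\big]e_2(y)^2-Q^2e_1(y)e_3(y).$$
Let $c=8/15$. Newton's inequality gives $e_1(y)e_3(y)\le c\,e_2(y)^2$ on $\mathbb R^6$, with equality at $y=\mathbf1$. Also $e_1(x)e_3(x)=XY+W$, where $W=x_1x_2s_2^2+x_3x_4s_1^2$. Therefore
$$BC-AD\ge e_2(y)^2N(x),\qquad N=(q-c)X^2+t(q-2c)XY+t(1-ct)Y^2-W,$$
with equality at $y=\mathbf 1$. Define
$$\psi(\eta)=(q-c)+t(q-2c)\eta+t(1-ct)\eta^2.$$
Evaluating at $x=\mathbf 1$ gives
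$$N(\mathbf1)=16\big(\psi(\tfrac12)-\tfrac12\big)=8(2+t)\big(q-\theta_{\rm I}(t)\big).$$
The covariance of $u$ and $v$ is a positive multiple of $(AD-BC)(\mathbf1)$. It is therefore positive when $q<\theta_{\rm I}(t)$.

Suppose now that $q\ge\theta_{\rm I}(t)$, so that $\psi(\frac12)\ge\frac12$. By Lemma 2, it remains to show that $N\ge0$ on $\mathbb R^4$. We claim that
$$W\le\min\{X^2/2,\ X^2/4+Y^2\}.\tag{B.1}$$
The first bound follows from $x_1x_2\le s_1^2/4$ and $x_3x_4\le s_2^2/4$. For the second, assume by symmetry that $s_1^2\ge s_2^2$. Then
$$X^2/4+Y^2-W=(Y-s_2^2/2)^2+(s_1^2-s_2^2)(s_2^2/4-x_3x_4)\ge0.$$

If $X=0$, then $W\le0$ and $N\ge0$. Otherwise put $\eta=Y/X$. By (B.1), it suffices to prove
$$\psi(\eta)\ge\min\{\tfrac12,\ \tfrac14+\eta^2\}\qquad\text{for all }\eta\in\mathbb R.\tag{B.2}$$

*Case $q\ge2c$.* Since $tq\le1$, we have $0\le t(q-2c)\le1\le4(1-ct)$. Also $0\le q-2c\le q-c-\frac12$. Hence
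$$t^2(q-2c)^2\le4t(1-ct)(q-c-\tfrac12),$$
and $\psi\ge\frac12$ everywhere.

*Case $q<2c$.* The function $\psi$ is convex, with $\psi'(\frac12)=t(q+1-2c-ct)\ge t(2-3c)\ge0$. Moreover $\psi(-\eta)\ge\psi(\eta)$ for $\eta\ge0$. So $\psi(\eta)\ge\psi(\frac12)\ge\frac12$ whenever $|\eta|\ge\frac12$. On $[-\frac12,\frac12]$, the function $\psi(\eta)-\frac14-\eta^2$ is concave and non-negative at both ends. This proves (B.2). $\square$

### B.3 Proof of Proposition 2

By (F4), Family II is SR if and only if all roots of
$$t+8s+15qs^2+8s^3+ts^4=s^2\chi(s+1/s),\qquad\chi(\zeta)=t\zeta^2+8\zeta+15q-2t,$$
lie in $(-\infty,0]$. Equivalently, all roots of $\chi$ lie in $(-\infty,-2]$. These roots are real, since $64-4t(15q-2t)\ge4$. As $\chi$ is convex and $\chi'(-2)=8-4t>0$, the condition is $\chi(-2)=2t+15q-16\ge0$.

For negative association, consider all measures on the $k$-subsets of a disjoint union $U\sqcup V$ with weights $w_{|S\cap U|}$, where $w$ is log-concave without internal zeros. This class contains Family II, because $(t,q)\in\mathcal R$. It is closed under conditioning, so by (F5) it suffices to check NC.

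For $i\in U$ and $j\in V$, symmetry shows that the covariance equals $-\operatorname{Var}|S\cap U|/(|U||V|)\le0$. For two elements of $U$, a given pattern with $a$ of them present has weight
$$\pi_a=\sum_l\binom{|U|-2}{l}\,w_{l+a}\binom{|V|}{k-l-a}.$$
Products and convolutions preserve log-concavity without internal zeros. Hence $\pi_0\pi_2\le\pi_1^2$, which is negative correlation. Pairs in $V$ are treated in the same way. $\square$

### B.4 Proof of Lemma 1

Both thresholds are positive and convex on $[0,1]$. They satisfy $\theta(0)>1>\theta(1)$, and $x\theta(x)<1$ on $[0,1]$. Let $x_0\in(0,1)$ be the unique solution of $\theta(x_0)=1$ in that interval.

If $a=0$, take $t=0$ and $q=\theta(0)^{1/b}$, with $q=1$ when $b=\infty$. If $a>0$ and $b=\infty$, take $q=1$ and $t=x_0^{1/a}$.

Otherwise, the function $t\mapsto\theta(t^a)^{1/a}-\theta(t^b)^{1/b}$ is positive at $0$ and negative at $x_0^{1/a}$. Choose a zero $t$ between these points, and let $q>1$ be the common value of the two terms. Then $(tq)^a=t^a\theta(t^a)<1$. So $(t,q)\in\mathcal R$, and $q=t^{-\gamma}$ with $0<\gamma<1$.

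The function $\phi(x)=x^{-\gamma}-\theta(x)$ vanishes at $t^a$ and $t^b$, and is positive at $1$. We count its zeros with (F6). For $\theta_{\rm II}$, the sum $15\phi=15x^{-\gamma}-16+2x$ has two sign changes. For $\theta_{\rm I}$, the sum
$$(2+x)\phi=2x^{-\gamma}-\tfrac{31}{15}+x^{1-\gamma}-\tfrac{17}{30}x-\tfrac4{15}x^2$$
has three sign changes, and it has a zero in $(1,\infty)$ because it tends to $-\infty$.

In both cases $t^b$ and $t^a$ are the only zeros in $(0,1)$, and they are simple. Thus $\phi(t^p)<0$ exactly when $a<p<b$. $\square$

### B.5 Proofs of Theorem 1 and Corollary 1

Each of the three properties is a closed semialgebraic condition on the weights; for SR this follows from (F2). So each temperature set is closed in $(0,\infty)$ and definable in the real exponential field. By Wilkie's theorem [22] (see also [7]), a definable subset of $\mathbb R$ is a finite union of points and intervals. The temperature sets are therefore admissible.

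For the converse, use Lemma 1 to choose a member of Family I for each gap of $E'$, and a member of Family II for each gap of $E$. Let $\mu$ be their product. Propositions 1 and 2, together with (F5), give $T_{\rm SR}(\mu)=E\cap E'=E$ and $T_{\rm NA}(\mu)=T_{\rm NC}(\mu)=E'$. $\square$

For the corollary, take $\mu$ with $T_{\rm SR}(\mu)=E$. The claim for $p\in E$ follows from (F5). For $p\notin E$, put $\nu=\mu^{(p)}$. The SR measures form a compact set that excludes $\nu$, so
$$\delta=\min_{\sigma'\text{ SR}}\mathrm{KL}(\sigma'\|\nu)>0.$$
Suppose that $\sigma$ is SR and $\sigma\le r\nu^{\otimes N}$. Under $\sigma$, the law of each block given the earlier blocks is SR, by (F1). The chain rule gives $\log r\ge\mathrm{KL}(\sigma\|\nu^{\otimes N})\ge N\delta$. $\square$

## C Fully supported measures

### C.1 Proof of Theorem 2

Clearly 2 implies 1. Let $\ell$ be the multi-affine polynomial with $\ell(1_S)=\log\mu(S)$, and put
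$$f_p(u)=\sum_S\mu(S)^p\prod_{i\in S}u_i\prod_{i\notin S}(1-u_i).$$
The map $u\mapsto u/(1-u)$ is a bijection of $\mathbb H$. So $\mu^{(p)}$ is SR if and only if $f_p$ is stable.

*1 implies 3.* Coefficientwise, $f_p=1+p\ell+O(p^2)$, and hence
$$\Delta_{ij}f_p=-p\,\partial_i\partial_j\ell+O(p^2).$$
By (F2), $\partial_i\partial_j\ell\le0$ on all of $\mathbb R^n$. A multi-affine polynomial that is bounded above is constant. Therefore $\mu$ is a repulsive pair model.

Now fix $p\in T_{\rm SR}(\mu)$ and three elements, say $1,2,3$. In $P_{\mu^{(p)}}$, set the other variables to zero and scale away the $\lambda_i$. With $\rho_{ij}=e^{-pJ_{ij}/2}$, (F2) gives
$$(1+\rho_{13}^2z)(1+\rho_{23}^2z)\ge\rho_{12}^2(1+z)(1+\rho_{13}^2\rho_{23}^2z)\qquad\text{for all }z\in\mathbb R.$$
At $z=1/(\rho_{13}\rho_{23})$ this becomes
$$\rho_{12}\le\frac{\rho_{13}+\rho_{23}}{1+\rho_{13}\rho_{23}}.\tag{C.1}$$
If $J_{13},J_{23}>0$, the right side is less than $1$, so $J_{12}>0$. The graph is thus a disjoint union of cliques.

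*3 implies 2.* By taking products and rescaling, we may assume that the ground set $V$ is a single clique and that $\mu(S)=\exp(-\sum_{\{i,j\}\subseteq S}J_{ij})$. Expanding over edge sets $F$, with vertex sets $V(F)$, gives
$$f_p(u)=\sum_F\prod_{e\in F}(e^{-pJ_e}-1)\prod_{i\in V(F)}u_i.$$
Substitute $u_i=-1/(\sqrt p\,x_i)$ and multiply by $\prod_ix_i$. The resulting multi-affine polynomial $\tilde f_p$ is stable if and only if $f_p$ is.

The term indexed by $F$ has order $p^{|F|-|V(F)|/2}$, so only matchings survive as $p\to0$:
$$\tilde f_p\longrightarrow m_V(x):=\sum_{F\text{ a matching in }V}\ \prod_{e\in F}(-J_e)\prod_{i\in V\setminus V(F)}x_i.$$
We have $\partial_im_V=m_{V-i}$ and $m_V=x_im_{V-i}-\sum_{k\neq i}J_{ik}m_{V-i-k}$. Applying the latter to $m_V$ and $m_{V-j}$ gives
$$\Delta_{ij}m_V=J_{ij}m_{V-i-j}^2+\sum_{k\ne i,j}J_{ik}\,\Delta_{kj}m_{V-i}.$$
Iterating yields the Heilmann–Lieb identity
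$$\Delta_{ij}m_V=\sum_{U\subseteq V-i-j}a_U\,m_U^2,$$
where $a_U$ is the total weight of the paths from $i$ to $j$ with vertex set $V\setminus U$. Since $V$ is a clique, every $a_U$ is positive.

The $m_U$ form a basis of the multi-affine polynomials in the variables $x_k$, $k\ne i,j$, because $m_U$ has leading term $\prod_{k\in U}x_k$. Hence, for some $\kappa>0$ and all real $x$,
$$\Delta_{ij}m_V\ge\kappa\sum_U\prod_{k\in U}x_k^2=\kappa\prod_{k\ne i,j}(1+x_k^2).$$
The difference $\Delta_{ij}\tilde f_p-\Delta_{ij}m_V$ involves only these variables, has degree at most two in each, and has coefficients tending to zero. Its absolute value is thus at most $o(1)\prod_{k\ne i,j}(1+x_k^2)$, uniformly in $x$. By (F2), $\tilde f_p$ is stable for all small $p$. $\square$

### C.2 Proof of Theorem 3

Clearly 2 implies 1.

*1 implies 3.* By Theorem 2, $\mu$ is a repulsive pair model. Letting $p\to\infty$ within $T_{\rm SR}(\mu)$ in (C.1) gives $J_{ij}\ge\min(J_{ik},J_{jk})$ for all distinct $i,j,k$.

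Let $\tau_1<\tau_2<\cdots$ be the positive values of $J$, and put $\tau_0=0$. For each $l\geq 1$, the relation "$i=j$ or $J_{ij}\ge\tau_l$" is an equivalence relation, and the resulting partitions are nested. Give each class at level $l$ the weight $\tau_l-\tau_{l-1}$, adding weights when a class occurs at several levels. This gives (3.1).

*3 implies 2.* The class (3.1) is closed under powers, so it suffices to show that its members are SR. They are built from one-point measures by taking products and by multiplying all weights by $r^{\binom{|S|}2}$, with $0<r<1$. We show that the second operation preserves the SR property.

Let $\sigma$ be SR on $n$ points. By (F3), the polynomial
$$\Big(\sum_S\sigma(S)\,y^{n-|S|}\prod_{i\in S}z_i\Big)\prod_{l=-N}^{N-1}(1+r^ly)$$
is stable. By (F1), so is its coefficient of $y^{N+n}$, for $N\ge n$. By the Gaussian binomial theorem, this coefficient is a positive multiple of
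$$\sum_S\sigma(S)\,r^{\binom{|S|}2}\binom{2N}{N+|S|}_r\prod_{i\in S}z_i.$$
As $N\to\infty$, each Gaussian binomial tends to $\prod_{l\ge1}(1-r^l)^{-1}$, independently of $S$. The claim follows from (F1). $\square$

## D Exponentiated DPPs

### D.1 Proof of Theorem 4

Suppose that $p_-<1<p_+$ both lie in $T_{\rm SR}(\mu_L)$. We show that each $3\times3$ principal submatrix has at most one non-zero entry above the diagonal. The graph of $L$ is then a matching, so $L$ is trivial. By (F1) we may assume $n=3$.

Let $d_S$ be proportional to $\det L[S]$, scaled so that $\prod_Sd_S=1$. For $\{i,j,k\}=\{1,2,3\}$, put
$$A_0=d_\emptyset d_{123},\quad A_i=d_id_{jk},\quad\Pi_0=d_\emptyset d_{12}d_{13}d_{23},\quad\Pi_1=d_1d_2d_3d_{123}.$$
The polynomial with coefficients $d_S$ has
$$\Delta_{12}=(d_1d_2-d_\emptyset d_{12})+(A_1+A_2-A_3-A_0)z_3+(d_{13}d_{23}-d_3d_{123})z_3^2.$$
After replacing $d_S$ by $d_S^p$, the negative of the discriminant of this quadratic is
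$$H(p)=2\sum_{0\le i<j\le3}(A_iA_j)^p-\sum_{i=0}^3A_i^{2p}-4\Pi_0^p-4\Pi_1^p.$$
By (F2), $H(p_\pm)\ge0$. For real $L$, the Desnanot–Jacobi identity shows that at $p=1$ the quadratic is a positive multiple of $(L_{12}+(L_{12}L_{33}-L_{13}L_{23})z_3)^2$. Hence $H(1)=0$. This is the hyperdeterminantal relation of [16].

Write $A_iA_j=e^{u_k}$ and $\{\Pi_0,\Pi_1\}=\{e^{\tau},e^{-\tau}\}$, with $\tau\ge0$. The inequalities $d_id_j\ge d_\emptyset d_{ij}$ and $d_{ik}d_{jk}\ge d_kd_{123}$ say that $A_iA_j\ge\Pi_0,\Pi_1$. After relabeling, we thus have $\tau\le u_1\le u_2\le u_3$. Then $H(p)=\int e^{ps}\,d\xi(s)$, where
$$\xi=2\sum_{k=1}^3(\delta_{u_k}+\delta_{-u_k})-4\delta_\tau-4\delta_{-\tau}-\sum_{i=0}^3\delta_{v_i}$$
and
$$\begin{aligned}
v_0&=-u_1-u_2-u_3\le-u_3,&v_1&=u_2+u_3-u_1\ge u_3,\\
v_2&=u_1+u_3-u_2\in[u_1,u_3],&v_3&=u_1+u_2-u_3\in[-u_3,u_1].
\end{aligned}$$
The total mass of $\xi$ is zero. Its distribution function $K(s)=\xi((-\infty,s])=-\xi((s,\infty))$ has the following signs.

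- For $s<-u_3$, no positive atom has been counted, so $K\le0$.
- For $-u_3\le s<\tau$, we have $K\ge2-2=0$ if $s<-\tau$, and $K\ge6-4-2=0$ otherwise.
- For $\tau\le s<u_3$, the mass to the right of $s$ is non-negative, so $K\le0$. Indeed, the atom at $u_3$ offsets those at $v_1$ and $v_2$, and $v_3>s$ implies $u_1>s$.
- For $s\ge u_3$, no positive atom lies to the right, so $K\ge0$.

Since $H(p)=-p\int K(s)e^{ps}ds$, (F6) shows that either $H\equiv0$ or $H$ has at most four real zeros, counted with multiplicity. Direct computation gives
$$H(0)=H'(0)=0,\qquad H''(0)=-8\tau^2,\qquad H'''(0)=24u_1u_2u_3.$$

Suppose that $H\not\equiv0$. If $\tau=0$, the origin accounts for three zeros. Then $1$ is the only positive zero and is simple, which contradicts $H(p_\pm)\ge0$. If $\tau>0$, then $H<0$ just to the right of $0$, so $H$ has a zero in $(0,p_-]$. This zero and $1$ are the only positive zeros, and both are simple. Hence $H(p_+)<0$, again a contradiction.

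So $H\equiv0$, which forces $\tau=u_1=0$. In that case
$$H(p)=-4(\cosh pu_2-1)(\cosh pu_3-1),$$
so $u_2=0$ as well. Finally, $\tau=u_k=0$ means $d_id_j=d_\emptyset d_{ij}$, that is, $L_{ij}=0$. Thus $L_{23}=L_{13}=0$. $\square$

### D.2 Proof of Theorem 5

Each listed block gives a measure of the form (3.1), so the condition is sufficient.

Conversely, suppose that $T_{\rm SR}(\mu_L)=(0,\infty)$, and put $G_{ij}=|L_{ij}|^2$. By Theorem 3,
$$\det L[S]=\prod_{\{i,j\}\subseteq S}(1-G_{ij}),\tag{D.1}$$
and in every triple the two smallest values of $G$ are equal. In particular, $L$ splits into diagonal blocks without zero entries, and blocks of size three have the stated form. It remains to rule out four points in one block. Suppose such points exist, and restrict $L$ to them.

Let $\varphi_{ijk}=\arg(L_{ij}L_{jk}L_{ki})$. For a triple with values $(g,h,h)$, where $g\ge h$, equation (D.1) reads
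$$2h\sqrt g\cos\varphi_{ijk}=2gh+h^2-gh^2.$$
So $|\varphi_{ijk}|=\Phi(g,h)$, as in (4.1). Differentiating (4.1) shows that $\Phi$ is strictly decreasing in each argument on $0<h\le g<1$. Moreover,
$$\varphi_{123}-\varphi_{124}=\varphi_{234}-\varphi_{134}.\tag{D.2}$$
This holds modulo $2\pi$ by definition, and it holds exactly because each angle lies in $(-\pi/2,\pi/2)$.

Label the points so that $g=G_{12}$ is the largest value. Then $G_{13}=G_{23}=h$ and $G_{14}=G_{24}=k$, and we may assume $h\ge k$. The triples $134$ and $234$ both have values $(g',k,k)$, where $g'=\max(h,G_{34})\le g$.

*Case 1: both sides of (D.2) vanish.* Then $L_{13}L_{24}$ and $L_{14}L_{23}$ have the same argument and the same modulus, so the off-diagonal block $L[\{1,2\},\{3,4\}]$ has rank one. Consider the matrix
$$\Big(\frac{\det L[S\cup S']}{\det L[S]\det L[S']}\Big),\qquad S\in\{\emptyset,\{1\},\{1,2\}\},\quad S'\in\{\emptyset,\{3\},\{3,4\}\}.$$
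By the Schur complement formula, its entries have the form $1-\alpha_S\beta_{S'}$, so its rank is at most two. By (D.1), it is a Vandermonde matrix with the distinct nodes $1$, $1-h$ and $(1-h)(1-k)$. This is a contradiction.

*Case 2: both sides of (D.2) are non-zero.* Then $\varphi_{234}=-\varphi_{134}$, and
$$2\Phi(g',k)=|\varphi_{123}-\varphi_{124}|\le\Phi(g,h)+\Phi(g,k)\le2\Phi(g',k).$$
Equality forces $h=k$, $G_{34}=g$ and
$$\varphi_{123}=-\varphi_{124}=\varphi_{234}=-\varphi_{134}=\pm\Phi(g,h).$$
The products of entries along the cycles $1234$, $1243$ and $1324$ are then $gh$, $gh$ and $h^2e^{\mp2\mathrm i\Phi(g,h)}$. Expanding the determinant by cycle type gives
$$\det L=1-(2g+4h)+(g^2+2h^2)+4(2gh+h^2-gh^2)-4gh-2h^2\cos2\Phi(g,h).$$
Put $M=\sum_{l=0}^3(1-h)^l$, so that $M>2-h$. Substituting (4.1) yields
$$\det L-(1-g)^2(1-h)^4=h(1-g)\big(2h-gM-h^3/g\big).$$
The function $g\mapsto gM+h^3/g$ is increasing for $g\ge h$, and at $g=h$ it equals $h(M+h)>2h$. The right side is therefore negative, contradicting (D.1). $\square$
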